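# APPROXIMATE BAYESIAN COMPRESSED SENSING WITH A DIMENSION-FREE ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ABCS scheme of Carmi, Gurfil, Kanevsky and Ramabhadran approximates the posterior under a semi-Gaussian prior by a Gaussian pdf, and bounds the Kullback-Leibler (KL) error by a quantity computed online. That bound grows with the signal length $n$, and it is not finite when the number of measurements $m$ is below $n-1$. We embed ABCS in a family of schemes and prove one error bound for the whole family. For ABCS itself, the new bound implies the original one and improves it exponentially when the signs are well determined. For another member, the bound is at most an absolute constant times $m+1$, for every $n$, sensing matrix, data vector, noise level and prior width. It falls to $\mathcal O(m^2/n)$ for incoherent matrices and typical data when $m^2\ll n$. In the second part we show that every Gaussian pdf has an error of at least $0.048\,n-\mathcal O(m\log(en/m))$.

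## 1. INTRODUCTION

Compressed sensing (CS) recovers a signal of length $n$ from $m\ll n$ linear measurements [1, 2]. Its Bayesian version asks for the whole posterior distribution under a sparseness-promoting prior [3]. This posterior usually has to be approximated, and one would like to know how much is lost.

Carmi, Gurfil, Kanevsky and Ramabhadran [4] addressed this question for the semi-Gaussian prior, proportional to $\exp(-\|\beta\|_1^2/2\sigma^2)$. Their ABCS scheme freezes the signs of $\beta$ and passes $\|\beta\|_1$ to a Kalman filter as a linear pseudo-measurement. The output is a Gaussian pdf $\hat p=\mathcal N(\hat\beta,\hat P)$. Their main result (Theorem 2 there, with the constants in its proof) compares $\hat p$ with the exact posterior $p$:

$$\mathrm{KL}(\hat p\,\|\,p)\le \sigma^{-2}\Big(\|\hat\beta\|_1\sqrt{n\,\mathrm{Tr}\hat P}+\tfrac n2\,\mathrm{Tr}\hat P\Big).\tag{1}$$

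The technique is developed further in [5, 6]. The inverse covariance in (1) has rank at most $m+1$, so (1) gives no information when $m<n-1$.

General results on posterior approximation do not close this gap. The guarantees for Gaussian variational inference in [7] require smoothness and a large sample. The mean-field bounds of [8] require strong log-concavity. Markov chains reach any accuracy if run long enough, but the guarantees for the related Bayesian lasso [9, 10] and for general log-concave targets [11] need a number of steps polynomial in $n$.

Here we freeze the signs only on a chosen set of coordinates, possibly empty, and split each remaining coordinate into two positive parts. A draw from the approximate posterior is the solution of a randomly perturbed convex program. We bound the KL error by quantities read from a Kalman covariance matrix. To our knowledge, this is the first approximation of this posterior with a bounded expected number of convex solves per draw whose KL error is bounded in terms of $m$ alone.

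Several ingredients come from earlier work. Sampling by perturbed optimization, and finding the density of the result by a change of variables, appear in [12–15]. Exponential random weights go back to [16], and adjusting an exponential-family parameter at fixed noise to [17]. Our centring is the maximum-entropy construction of Barvinok and Hartigan [18]. Combining the Fourier transform with the Brascamp-Lieb inequality is Ball's method [19]. Barvinok and Rudelson [20] used the last two ideas to estimate the volume of a polytope of codimension $m$ within a factor $e^{\mathcal O(m)}$. The main new step is a divergence bound in terms of squared leverage scores.

## 2. A PERTURBED PSEUDO-MEASUREMENT ALGORITHM

We first give an update rule for exponential priors and then reduce the semi-Gaussian problem to it. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones.

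### 2.1. Bayesian Estimation

Let $y=H\beta+\text{noise}$, where $H\in\mathbb R^{m\times n}$ has columns $h_i$ and the noise is Gaussian. After averaging repeated observations and whitening, the exact posterior is

$$p(\beta)\propto\exp\Big(-\tfrac12|y-H\beta|^2-\frac{\|\beta\|_1^2}{2\sigma^2}\Big).\tag{2}$$

Under a Gaussian prior, a Kalman update with perturbed data and a perturbed prior mean produces an exact posterior draw [12]. The next theorem is an approximate counterpart for exponential priors.

**Theorem 1 (Exponential pdf Update)** *Let $A\in\mathbb R^{r\times N}$ have nonzero columns. Put*

$$P=(I+A^TA)^{-1},\qquad \ell_j=1-P_{jj},\qquad \Lambda=\sum_j\ell_j^2,$$

*and consider the pdf*

$$\pi(x)=Z^{-1}\exp\big(-\mathbf 1^Tx-\tfrac12|A(x-\mathbf 1)|^2\big),\qquad x\in(0,\infty)^N.$$

*Draw $\xi_1,\dots,\xi_N\sim\mathrm{Exp}(1)$ and $e\sim\mathcal N(0,I_r)$ independently, and let $q$ be the pdf of the minimizer of*

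$$\tfrac12|A(x-\mathbf 1)-e|^2+\sum_j(x_j-\xi_j\log x_j).\tag{3}$$

*Then*

$$\mathrm{KL}(q\,\|\,\pi)\le\log\int\frac{q^2}{\pi}\le C\Lambda,\qquad \big|\log Z-\tfrac12\log\det P\big|\le C\Lambda.\tag{4}$$

Appendix A contains the proof. The numbers $\ell_j$ are leverage scores. They lie in $(0,1)$ and sum to at most $\operatorname{rank}A$, so $\Lambda\le r$.

### 2.2. Splitting the Semi-Gaussian Prior

Let $S\subseteq\{1,\dots,n\}$ be the set of coordinates whose signs $\varepsilon_i\in\{\pm1\}$ are frozen, and let $T$ be its complement. A *centre* is a pair $(\hat\beta,\lambda)$ such that, with $\theta=H^T(y-H\hat\beta)$,

$$\begin{aligned}
&\theta_i=\lambda\varepsilon_i,\quad \varepsilon_i\hat\beta_i=|\hat\beta_i| &&(i\in S),\\
&|\theta_i|<\lambda,\quad \hat\beta_i=d_i^+-d_i^-,\quad\text{where } d_i^\pm:=(\lambda\mp\theta_i)^{-1} &&(i\in T),\\
&\lambda\sigma^2=\sum_{i\in S}|\hat\beta_i|+\sum_{i\in T}\big(d_i^++d_i^--\lambda^{-1}\big).
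\end{aligned}\tag{5}$$

Since $d_i^++d_i^-\ge2/\lambda$, every centre satisfies

$$\lambda^2\sigma^2\ge|T|.\tag{6}$$

Set $r=m+1$. Let $F$ have the columns $(h_i,\varepsilon_i/\sigma)\in\mathbb R^r$ for $i\in S$, and let $A$ have the $2|T|$ columns $d_i^\pm(\pm h_i,1/\sigma)$ for $i\in T$. The last row of these matrices is the pseudo-measurement. We call $(S,\varepsilon)$ *admissible* if a centre exists and $F$ has full column rank.

*The empty set is always admissible.* To see this, consider

$$\Psi(z,\lambda)=z^Ty-\tfrac12|z|^2-\tfrac12\sigma^2\lambda^2+\sum_{i\in T}\log\frac{\lambda^2-(h_i^Tz)^2}{2\lambda}$$

on the domain $\lambda>\max_{i\in T}|h_i^Tz|$. The $i$th summand equals $-\log\int e^{(h_i^Tz)b-\lambda|b|}db$, so $\Psi$ is strictly concave. For $S=\emptyset$ it tends to $-\infty$ at the boundary and at infinity. The stationarity equations at its maximizer are (5), with $z=y-H\hat\beta$.

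To test another candidate $(S,\varepsilon)$, maximize $\Psi$ subject to $h_i^Tz=\lambda\varepsilon_i$ for $i\in S$. The Lagrange multipliers are the $\hat\beta_i$, whose signs can then be checked.

### 2.3. The Approximate Posterior

Fix an admissible choice and its centre. For $x=(x_i^\pm)\in(0,\infty)^{2|T|}$ and $b\in\mathbb R^S$ put

$$\beta_i=d_i^+x_i^+-d_i^-x_i^-\quad(i\in T),\qquad \beta_i=\hat\beta_i+b_i\quad(i\in S),\tag{7}$$

and let $L(x,b)=A(x-\mathbf 1)+Fb$. The partly linearized norm and its standardized value are

$$t_S=\sum_{i\in S}\varepsilon_i\beta_i+\sum_{i\in T}|\beta_i|,\qquad W=\frac{t_S-\lambda\sigma^2}{\sigma}.$$

Splitting adds noise to the pseudo-measurement. This noise has the law of $Y=(U-|T|)/(\lambda\sigma)$, where $U$ is a gamma variable of shape $|T|$ and rate one. We set $Y=0$ if $T=\emptyset$. Define

$$\kappa(w)=E\,e^{-(w+Y)^2/2},\qquad \alpha(w)=e^{-(w^2+1)/2}/\kappa(w).$$

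We have $EY=0$, and $EY^2\le1$ by (6). Jensen's inequality therefore gives

$$e^{-(w^2+1)/2}\le\kappa(w)\le1,\qquad e^{-(w^2+1)/2}\le\alpha(w)\le1.\tag{8}$$

The error bound uses the Kalman covariance of $(x,b)$, with unit prior covariance for $x$ and a flat prior for $b$:

$$\hat P=(G^TG)^{-1},\qquad G=\begin{bmatrix}I&0\\A&F\end{bmatrix}.$$

Let $j$ range over the coordinates of $x$, and $i\in S$ over those of $b$. Set

$$\Lambda=\sum_j(1-\hat P_{jj})^2,\quad \eta_i=(1+\Lambda)\hat P_{ii}^{1/2},\quad \bar\delta=\sum_{i\in S}\eta_i,\quad \delta=\sum_{i\in S}\eta_i\,e^{-|\hat\beta_i|/(8\eta_i)}.\tag{9}$$

**Algorithm 1** Perturbed ABCS

1. Compute the centre, $\hat P$ and $\Lambda$. This is done once.
2. Draw independent $\xi_j\sim\mathrm{Exp}(1)$ and $e\sim\mathcal N(0,I_r)$.
3. Minimize $\frac12|L(x,b)-e|^2+\sum_j(x_j-\xi_j\log x_j)$ over $(x,b)$, and form $\beta$ by (7).
4. If $\Lambda>1$, output $\beta$. Otherwise output $\beta$ with probability $\alpha(W)$, and return to step 2 on rejection.

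**Theorem 2** *Let $H$, $y$ and $\sigma>0$ be arbitrary, and let $(S,\varepsilon)$ be admissible. The pdf $\hat p$ of the output of Algorithm 1 satisfies*

$$\mathrm{KL}(\hat p\,\|\,p)\le C\big(\Lambda+\lambda\delta+\sigma^{-2}\delta\bar\delta\big),\tag{10}$$

*and the expected number of executions of step 3 is at most $C$. In particular, the choice $S=\emptyset$ is always available and gives*

$$\mathrm{KL}(\hat p\,\|\,p)\le C\sum_j(1-\hat P_{jj})^2\le C(m+1).\tag{11}$$

Appendix B contains the proof.

### 2.4. Discussion

Theorem 2 contains the main theorem of [4]. If $S=\{1,\dots,n\}$, then $\alpha$ is constant and $\hat p$ is exactly the ABCS Gaussian, with $\hat P^{-1}=H^TH+\sigma^{-2}\varepsilon\varepsilon^T$. Admissibility says that this pdf is proper and that $\varepsilon^T\hat\beta=\|\hat\beta\|_1$. The proof in [4] uses both facts. In this case

$$\Lambda=0,\qquad \lambda=\sigma^{-2}\|\hat\beta\|_1,\qquad \delta\le\bar\delta\le\sqrt{n\,\mathrm{Tr}\hat P}.$$

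Hence (10) implies (1) up to an absolute constant. In addition, each coordinate's contribution to $\delta$ is damped exponentially in its sign margin $|\hat\beta_i|/\hat P_{ii}^{1/2}$.

At the other extreme, (11) needs no assumption on rank, restricted isometry, sparseness or noise level. Between the extremes, clearly nonzero coordinates can be placed in $S$ and the doubtful ones in $T$. The next result bounds the cost of the latter.

**Corollary 1** *Suppose $T\ne\emptyset$. Let $\ell_i^H$, $i\in T$, be the diagonal entries of the orthogonal projector onto the row space of $[h_i]_{i\in T}$. If $|\theta_i|\le\lambda/2$ for all $i\in T$, then*

$$\Lambda\le81\Big(\sum_{i\in T}(\ell_i^H)^2+\frac1{|T|}\Big).$$

*For $S=\emptyset$ and $H\neq0$, the condition on $\theta$ holds whenever*

$$\chi\cdot\max_i\ell_i^H\le\tfrac14,\qquad\text{where }\chi=y^T\big(I+2\sigma^2HH^T/n\big)^{-1}y.$$

Appendix C contains the proof.

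The improvement has a price. When $T\neq\emptyset$, the pdf $\hat p$ is specified through its draws rather than by a mean and a covariance. Each Newton iteration in step 3 is a Kalman update with a diagonal prior, and Theorem 2 refers to the exact centre and minimizer. We have not optimized $C$, and we do not claim that the order $\Lambda$ is optimal among all schemes.

### 2.5. Simple Examples

*Incoherent measurements.* Suppose $H\ne0$ and $\max_i\ell_i^H\le\mu m/n$ with $\mu\ge1$. For instance, $\mu=1$ if $H$ is a multiple of $m$ rows of a Hadamard matrix. Let the data come from the Bayesian model.

Under the prior, $E\|\beta\|_1^2=n\sigma^2$ and the signs are uniform. The vector $(|\beta_i|)/\|\beta\|_1$ is uniform on the simplex, independently of the norm and the signs. The prior covariance is thus $2\sigma^2I/(n+1)$, so $E\chi\le m$. Markov's inequality and Corollary 1 show that, with probability at least $1-4\mu m^2/n$, the choice $S=\emptyset$ gives

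$$\mathrm{KL}(\hat p\,\|\,p)\le C\mu\,m^2/n.$$

This holds at every noise level and every $\sigma$.

*Strong sparse signals.* Let $\beta^*\ne0$ be a mode of (2) for data $y_0$, with support $S$ and signs $\varepsilon$. Assume that $F$ has full column rank and that $|h_i^T(y_0-H\beta^*)|<\|\beta^*\|_1/\sigma^2$ off $S$. Take $y=My_0$ and let $M\to\infty$.

In the variables $(\hat\beta,\lambda)/M$, the equations (5) are a smooth $\mathcal O(M^{-2})$ perturbation of a nonsingular linear system solved by $(\beta^*,\|\beta^*\|_1/\sigma^2)$. By the implicit function theorem, $(S,\varepsilon)$ is admissible for large $M$. The columns of $A$ are $\mathcal O(M^{-1})$, so $\Lambda=\mathcal O(M^{-4})$, while $\delta$ is exponentially small in $M$. The error is therefore $\mathcal O(M^{-4})$, with a constant depending on $H$, $y_0$ and $\sigma$.

## 3. THE LIMITS OF GAUSSIAN APPROXIMATION

One might hope to obtain (11) from a Gaussian pdf with a better mean and covariance. When $m$ is small relative to $n$, this fails on every instance.

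**Theorem 3** *Let $r=m+1\le n$. For all $H$, $y$, $\sigma$ and every Gaussian pdf $g$ on $\mathbb R^n$,*

$$\mathrm{KL}(g\,\|\,p)\ge\Big(\frac12-\log\frac\pi2\Big)n-Cr\log\frac{en}{r}.$$

Appendix D contains the proof. The leading constant exceeds $0.048$. In both examples of Section 2.5, the error of Algorithm 1 can therefore tend to zero while every Gaussian approximation has an error at least of order $n$. This includes the optimal variational Gaussian and the Gaussian output of any sequence of pseudo-measurement updates.

## 4. CONCLUSIONS

We extended the ABCS error bound to a family of schemes that covers underdetermined problems. The bound is still computed from the estimate and a Kalman covariance matrix. It sharpens the original result when all signs are frozen, and it is at most $C(m+1)$ when none are. For $m\ll n$, no Gaussian approximation can achieve this.

# Appendix

## A. PROOF OF THEOREM 1

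Write $a_j$ for the columns of $A$, and let $\gamma$ be the standard Gaussian pdf on $\mathbb R^r$. Put $\Gamma=I+AA^T$ and $K=A^T\Gamma^{-1}A=I-P$. Then $\det\Gamma=1/\det P$, $K_{jj}=\ell_j$ and $K^2\preceq K$.

### A.1. Two Integral Estimates

We use the geometric Brascamp-Lieb inequality [19]. If unit vectors $u_j\in\mathbb R^r$ and weights $c_j>0$ satisfy $\sum c_ju_ju_j^T=I$, then for all nonnegative integrable $\varphi_j$,

$$\int\prod_j\varphi_j(u_j^Tv)^{c_j}\,dv\le\prod_j\Big(\int\varphi_j\Big)^{c_j}.$$

Apply it to the normalized columns of $\Gamma^{-1/2}[A\ \ I]$, weighted by their squared lengths. The first $N$ weights are the $\ell_j$, and all the weights sum to $r$. Assign Gaussian functions to the last $r$ columns and substitute $\zeta=\Gamma^{-1/2}v$. For $f_j\ge0$ this gives

$$\int\gamma(\zeta)\prod_jf_j(a_j^T\zeta)\,d\zeta\le(\det\Gamma)^{-1/2}\prod_j[f_j]_{\ell_j}^{\ell_j},\qquad [f]_\ell:=\frac1{\sqrt{2\pi\ell}}\int f^{1/\ell}.\tag{12}$$

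**Lemma 1** *Let $X_j$ be independent gamma variables with positive integer shapes and rates $c_j>0$. For every $v\in\mathbb R^r$,*

$$E\,e^{-|AX-v|^2/2}\le e^{6\Lambda}(\det\Gamma)^{-1/2}\prod_jc_j^{\ell_j}.$$

**Proof** If $\ell_j>1/2$ and $X_j$ has shape one, bound its pdf by twice the symmetric Laplace pdf of rate $c_j$. After these replacements, the modulus of the characteristic function of the $j$th variable is at most

$$f_j(\tau)=\begin{cases}(1+\tau^2/c_j^2)^{-1/2},&\ell_j\le1/2,\\ (1+\tau^2/c_j^2)^{-1},&\ell_j>1/2.\end{cases}$$

Since $e^{-|w|^2/2}=\int\gamma(\zeta)e^{i\zeta^Tw}d\zeta$, the expectation is at most the left side of (12), times a factor 2 for each $\ell_j>1/2$.

For $\ell_j\le1/2$, put $k=1/(2\ell_j)$ and write $\Gamma_E$ for Euler's gamma function. Log-convexity gives $\Gamma_E(k+\frac12)\le\sqrt k\,\Gamma_E(k)$, so

$$[f_j]_{\ell_j}=c_j\frac{\sqrt k\,\Gamma_E(k-\frac12)}{\Gamma_E(k)}\le\frac{c_j}{1-\ell_j}\le c_je^{2\ell_j}.$$

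For $\ell_j>1/2$ we have $[f_j]_{\ell_j}\le c_j\sqrt\pi$ and $2\sqrt\pi\le e^{6\ell_j^2}$. Now apply (12). *QED.*

**Lemma 2** *For $0<\ell<1$ let*

$$G_\ell(s)=e^{1-s}\big[((1-\ell)s^2+\ell)^2+3\ell^2\big]^{1/4}\,1_{\{s>0\}}.$$

*Then $[G_\ell]_\ell\le e^{C\ell}$.*

**Proof** For $\ell\ge1/100$, the bound $G_\ell(s)\le C(1+s)e^{-s}$ gives $[G_\ell]_\ell\le C$, which suffices. Let $\ell<1/100$.

On $(0,1/4)$ we have $G_\ell\le3/4$. This interval contributes at most $\ell^{-1/2}(3/4)^{1/\ell}\le C\ell$.

For $s\ge1/4$, the square bracket is at most $s^4\exp\big(2\ell(s^{-2}-1)+C\ell^2\big)$. Hence

$$G_\ell(s)^{1/\ell}\le e^{C\ell}(se^{1-s})^{1/\ell}e^{(s^{-2}-1)/2}\le e^{C\ell}(se^{1-s})^{1/\ell}\big(1-(s-1)+C(s-1)^2\big).$$

The last step is Taylor's theorem on $[1/4,\infty)$. For $C\ge1$ the quadratic is positive, so we may integrate over all $s>0$.

By Stirling's bound, $(2\pi\ell)^{-1/2}(se^{1-s})^{1/\ell}$ is at most $e^{\ell/12}$ times the gamma pdf of shape $1+1/\ell$ and rate $1/\ell$. Under that pdf, $E(s-1)=\ell$ and $E(s-1)^2=\ell+2\ell^2$. Adding the two contributions proves the claim. *QED.*

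### A.2. The pdf of the Minimizer

The objective (3) is strictly convex and tends to infinity at the boundary and at infinity. Put $\zeta=e-A(x-\mathbf 1)$ and $s=\mathbf 1-A^T\zeta$. The minimizer is characterized by $\xi_j=x_js_j$ for all $j$. Thus

$$(x,\zeta)\mapsto(\xi,e)=\big((x_js_j)_j,\ \zeta+A(x-\mathbf 1)\big)$$

is a smooth bijection from $\{x>0,\ s>0\}$ onto $(0,\infty)^N\times\mathbb R^r$. Its Jacobian determinant is

$$\prod_js_j\cdot\det\big(I+A\,\mathrm{diag}(x_j/s_j)A^T\big)>0.$$

For $B\subseteq\{1,\dots,N\}$ write $w_B=\prod_{j\in B}w_j$. Expansion in principal minors gives

$$J(w):=\frac{\det(I+A\,\mathrm{diag}(w)A^T)}{\det\Gamma}=\sum_B\omega(B)w_B,\qquad\omega(B)=\frac{\det(A_B^TA_B)}{\det\Gamma}\ge0.$$

In the exponent of the pdf of $(\xi,e)$, the terms coupling $x$ and $\zeta$ cancel:

$$x^Ts+\tfrac12|e|^2=\mathbf 1^Tx+\tfrac12|A(x-\mathbf 1)|^2+\tfrac12|\zeta|^2+\sum_j(s_j-1).$$

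Let $u=Z\pi$. Integrating out $\zeta$, we find

$$q(x)=\det\Gamma\cdot u(x)\sum_B\omega(B)\,Q_B\,x_B,\qquad Q_B=\int_{s>0}\frac{\gamma(\zeta)}{s_B}\prod_js_je^{1-s_j}\,d\zeta.\tag{13}$$

### A.3. The Second Moment

The function $e^{-\mathbf 1^Tx}x_Bx_{B'}$ equals $2^{|B\cap B'|}$ times a product of gamma pdf's of rate one. Lemma 1 and (13) give

$$\int\frac{q^2}u\le e^{6\Lambda}(\det\Gamma)^{3/2}\sum_{B,B'}\omega(B)\omega(B')2^{|B\cap B'|}Q_BQ_{B'}.\tag{14}$$

We also have $J(w)=\det(I+K\,\mathrm{diag}(w_j-1))$. The $j$th column of this matrix has squared length $1+2\ell_j(w_j-1)+(K^2)_{jj}(w_j-1)^2$. Hadamard's inequality and $(K^2)_{jj}\le\ell_j$ yield

$$J(w)\le\prod_j(1-\ell_j+\ell_jw_j^2)^{1/2}.\tag{15}$$

Let $w,w'$ be positive vectors, and define $v_j,\tilde v_j>0$ by $v_j^2=1-\ell_j+\ell_jw_j'^2$ and $\tilde v_j^2=1-\ell_j+4\ell_jw_j'^2$. Apply (15) first to the sum over $B'$ and then to the sum over $B$:

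$$\begin{aligned}
\sum_{B,B'}\omega(B)\omega(B')2^{|B\cap B'|}w_Bw'_{B'}
&\le\prod_jv_j\cdot J\big((w_j\tilde v_j/v_j)_j\big)\\
&\le\prod_j\big[(1-\ell_j+\ell_jw_j^2)(1-\ell_j+\ell_jw_j'^2)+3\ell_j^2w_j^2w_j'^2\big]^{1/2}\\
&\le\prod_jg_j(w_j)g_j(w_j').
\end{aligned}$$

Here $g_j(w)=[(1-\ell_j+\ell_jw^2)^2+3\ell_j^2w^4]^{1/4}$, and the last step is Cauchy-Schwarz.

Write $Q_BQ_{B'}$ as a double integral over $(\zeta,\zeta')$, and take $w_j=1/s_j$ and $w_j'=1/s_j'$. Since $se^{1-s}g_j(1/s)=G_{\ell_j}(s)$, the double sum in (14) is at most

$$\Big(\int\gamma(\zeta)\prod_jG_{\ell_j}(1-a_j^T\zeta)\,d\zeta\Big)^2\le\frac{e^{C\Lambda}}{\det\Gamma},$$

by (12) and Lemma 2. Hence $\int q^2/u\le e^{C\Lambda}(\det\Gamma)^{1/2}$. Lemma 1 also gives $Z\le e^{6\Lambda}(\det\Gamma)^{-1/2}$. Therefore

$$1\le\int\frac{q^2}\pi=Z\int\frac{q^2}u\le Z(\det\Gamma)^{1/2}e^{C\Lambda}\le e^{(C+6)\Lambda}.$$

This bounds the second moment, and it bounds $Z$ on both sides. The first inequality in (4) is Jensen's. *QED.*

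## B. PROOF OF THEOREM 2

Let $q$ be the law of $(x,b)$ in step 3, and let

$$\pi(x,b)=Z_1^{-1}\exp\big(-\mathbf 1^Tx-\tfrac12|L(x,b)|^2\big).$$

We use the same letters for the induced laws of $\beta$. Passing to these laws does not increase the divergences below.

### B.1. Reduction to Theorem 1

Let $\Pi$ project onto the orthogonal complement of the range of $F$, and put $\bar A=\Pi A$. By (5), the vector $(y-H\hat\beta,-\lambda\sigma)$ is orthogonal to the columns of $F$ and has inner product $-1$ with each column of $A$. So $\bar A$ has no zero column.

Integrating out $b$ shows that the $x$-marginal of $\pi$ is the target of Theorem 1 for $\bar A$. Minimizing out $b$ shows that $x$ in step 3 minimizes (3) for $\bar A$ and depends only on $(\xi,\Pi e)$. Moreover,

$$b=(F^TF)^{-1}F^T\big(e-A(x-\mathbf 1)\big),$$

and $F^Te$ is independent of $(\xi,\Pi e)$. Thus $b$ has the same conditional law given $x$ under $q$ and under $\pi$. The $x$-block of $\hat P$ is $(I+\bar A^T\bar A)^{-1}$. Hence $\Lambda$ in (9) is the quantity in Theorem 1, it is at most $r$, and

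$$\mathrm{KL}(q\,\|\,\pi)\le\log\int q^2/\pi\le C\Lambda.\tag{16}$$

Next integrate out $b$ and apply Lemma 1 together with the lower bound on $Z$ in (4). For all $c_j>0$ and $v\in\mathbb R^r$, with $\ell_j=1-\hat P_{jj}$, we obtain

$$Z_1^{-1}\int\prod_jc_je^{-c_jx_j}\;e^{-|L(x,b)-v|^2/2}\,dx\,db\le e^{C\Lambda}\prod_jc_j^{\ell_j}.\tag{17}$$

If $T=\emptyset$, then $q=\pi$, and (16) and (17) hold trivially.

### B.2. Relation to the Exact Posterior

Suppose for the moment that the $x_j$ are independent standard exponential variables, and put $u_i=\min(d_i^+x_i^+,d_i^-x_i^-)$. The pair $(\beta_i,u_i)$ has pdf

$$(\lambda^2-\theta_i^2)\,e^{\theta_i\beta_i-\lambda|\beta_i|-2\lambda u_i}.$$

So $u_i$ is exponential with rate $2\lambda$ and independent of $\beta_i$, whose pdf is

$$\rho_i(\beta_i)=\frac{\lambda^2-\theta_i^2}{2\lambda}\,e^{\theta_i\beta_i-\lambda|\beta_i|}.$$

By (5), $L(x,b)=\big(H(\beta-\hat\beta),\,W+Y\big)$, where $Y$ is formed from $U=2\lambda\sum_iu_i$. Consequently

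$$\pi(\beta)=Z_1^{-1}\prod_{i\in T}\rho_i(\beta_i)\;e^{-|H(\beta-\hat\beta)|^2/2}\,\kappa(W).\tag{18}$$

Up to additive constants,

$$\sum_{i\in T}\log\rho_i=\theta^T\beta-\lambda t_S,\qquad |H(\beta-\hat\beta)|^2=|y-H\beta|^2+2\theta^T\beta,\qquad W^2=\frac{t_S^2}{\sigma^2}-2\lambda t_S.$$

Let $\Delta=\|\beta\|_1-t_S\ge0$. Comparing (18) with (2) gives

$$p\propto\pi\,\alpha(W)\,e^{-D},\qquad D=\frac{\|\beta\|_1^2-t_S^2}{2\sigma^2}=\lambda\Delta+\frac{W\Delta}\sigma+\frac{\Delta^2}{2\sigma^2}.\tag{19}$$

Here $D\ge0$ because $|t_S|\le\|\beta\|_1$.

### B.3. Wrong Signs

Fix $i\in S$, and let $(v,v')$ be the column of $G\hat P$ belonging to $b_i$. Since $\hat PG^TG=I$,

$$b_i=v^T(x-\mathbf 1)+v'^TL(x,b),\qquad |v|^2+|v'|^2=\hat P_{ii}.$$

Take $\tau=\pm1/(2\hat P_{ii}^{1/2})$, so that $|\tau v_j|\le1/2$. Complete the square, and apply (17) with $c_j=1-\tau v_j$ and shift $\tau v'$. Using

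$$-a-\log(1-a)\le a^2\qquad(a\le\tfrac12),\tag{20}$$

we get

$$\log E_\pi e^{\tau b_i}\le\tfrac12\tau^2|v'|^2+\tau^2|v|^2+\sum_j\ell_j|\tau v_j|+C\Lambda\le C(1+\Lambda).$$

Cauchy-Schwarz and (16) then give $E_q\exp\big(|b_i|/(4\hat P_{ii}^{1/2})\big)\le e^{C(1+\Lambda)}$. By Jensen's inequality, $E_qe^{|b_i|/(4\eta_i)}\le C$.

Now $\Delta\le2\sum_{i\in S}(|b_i|-|\hat\beta_i|)_+$, and $a_+^2\le C\eta_i^2e^{a/(4\eta_i)}$ for every real $a$. Minkowski's inequality yields

$$(E_q\Delta^2)^{1/2}\le C\delta.\tag{21}$$

This settles the case $T=\emptyset$. There $\alpha=e^{-1/2}$, $\hat p=\pi$ and $W=\varepsilon^Tb/\sigma$, so $E_\pi W^2\le\bar\delta^2/\sigma^2$. By (19) and (21),

$$\mathrm{KL}(\hat p\,\|\,p)\le E_\pi D\le C(\lambda\delta+\sigma^{-2}\delta\bar\delta).$$

From now on $T\ne\emptyset$, so $\lambda\sigma\ge1$ by (6).

### B.4. Fluctuations of the Norm

Put $\bar w=\max(w,-\lambda\sigma)$ and $\psi(w)=w\bar w$. Then $\psi(w)\ge\bar w^2$ and $\psi(w)\ge\min(w^2,|w|)$.

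By (6) and (20), $Ee^{\tau Y}\le e^{\tau^2}$ for all $\tau\le\lambda\sigma/2$. We also have $-(w+Y)^2/2\le\tau^2/2+\tau(w+Y)$. The choice $\tau=-\bar w/3$ gives

$$\kappa(w)\le e^{\bar w^2/6-w\bar w/3}\le e^{-\psi(w)/6}.$$

Write the law of $W$ under $\pi$ as $\kappa(w)\nu(dw)$. Apply (17) with $c_j=1$ and $v=(0,\dots,0,a)$. By the computation leading to (18), it reads

$$\int\kappa(w-a)\,\nu(dw)\le e^{C\Lambda}\qquad\text{for every }a\in\mathbb R.$$

By (8), $\kappa\ge e^{-1}$ on $[-1,1]$. So every interval of length two has $\nu$-measure at most $e^{1+C\Lambda}$. Summing over such intervals gives

$$E_\pi e^{\psi(W)/12}\le\int e^{-\psi/12}\,d\nu\le Ce^{C\Lambda}.\tag{22}$$

The entropy inequality $E_qf\le\mathrm{KL}(q\|\pi)+\log E_\pi e^f$ and (16) now imply

$$E_q\psi(W)\le C(1+\Lambda).\tag{23}$$

Since $t_S\ge-\Delta$, we have $|W|\le|\bar W|+\Delta/\sigma$. Also $W\le\bar W$. From (19), (21) and (23),

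$$E_qW^2\le C\Big(1+\Lambda+\frac{\delta^2}{\sigma^2}\Big),\qquad E_qD\le C\Big(\lambda\delta+\sqrt{1+\Lambda}\,\frac\delta\sigma+\frac{\delta^2}{\sigma^2}\Big).\tag{24}$$

### B.5. Completion of the Proof

Suppose $\Lambda>1$, so that $\hat p=q$. The normalizing constant $E_\pi[\alpha e^{-D}]$ in (19) is at most one. By (8),

$$\mathrm{KL}(q\,\|\,p)\le\mathrm{KL}(q\,\|\,\pi)+\tfrac12+\tfrac12E_qW^2+E_qD.$$

Combine this with (16), (24), $\sqrt{1+\Lambda}\,\delta/\sigma\le1+\Lambda+\delta^2/\sigma^2$ and $\delta\le\bar\delta$ to obtain (10).

Suppose $\Lambda\le1$. By (23) and Markov's inequality, $|W|\le C$ with $q$-probability at least $1/2$. So (8) gives $E_q\alpha\ge c$, which bounds the expected number of executions of step 3.

The output pdf is $\hat p=q\alpha/E_q\alpha$. Put $\pi^\alpha=\pi\alpha/E_\pi\alpha$. Appending the acceptance indicator to $q$ and to $\pi$ leaves their divergence unchanged, so the chain rule gives

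$$\mathrm{KL}(q\,\|\,\pi)\ge E_q\alpha\cdot\mathrm{KL}(\hat p\,\|\,\pi^\alpha).$$

Since $p\propto\pi^\alpha e^{-D}$ and $D\ge0$,

$$\mathrm{KL}(\hat p\,\|\,p)\le\mathrm{KL}(\hat p\,\|\,\pi^\alpha)+E_{\hat p}D\le\frac{\mathrm{KL}(q\,\|\,\pi)+E_qD}{E_q\alpha}.$$

Now (10) follows from (16), (24) and $1/\sigma\le\lambda$. For $S=\emptyset$ we have $\delta=0$, which gives (11). *QED.*

## C. PROOF OF COROLLARY 1

The matrix $I-(I+\bar A^T\bar A)^{-1}$ is dominated by the projector onto the row space of $A$. Writing $a_j$ for the columns of $A$, we therefore have

$$\ell_j\le\sup_{v:\,A^Tv\ne0}\frac{(v^Ta_j)^2}{\sum_k(v^Ta_k)^2}.$$

For the unscaled columns $(\pm h_i,1/\sigma)$, the supremum equals $(\ell_i^H+1/|T|)/2$, because the last row is orthogonal to the others. If $|\theta_i|\le\lambda/2$ on $T$, the scales $d_i^\pm$ differ by a factor of at most 3. Hence $\ell_j\le\frac92(\ell_i^H+1/|T|)$ for both columns belonging to $i$. Squaring and summing proves the first claim.

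Now let $S=\emptyset$. Put $z=y-H\hat\beta$, $V=I+2HH^T/\lambda^2$ and $a=\lambda^2\sigma^2/n\ge1$. By (5), $\theta_i\hat\beta_i=2\theta_i^2/(\lambda^2-\theta_i^2)$, and

$$z^Ty=|z|^2+\theta^T\hat\beta\ge z^TVz,\qquad an=n+\theta^T\hat\beta.$$

Cauchy-Schwarz gives $(z^Ty)^2\le(z^TVz)(y^TV^{-1}y)$. Also $aV\succeq I+2\sigma^2HH^T/n$. Therefore

$$2|\theta|^2/\lambda^2\le\theta^T\hat\beta\le z^Ty\le y^TV^{-1}y\le a\chi.$$

Since $\max_i\ell_i^H\ge1/n$, the hypothesis gives $\chi\le n/4$. Then $an\le n+a\chi$ forces $a\le2$, so $|\theta|^2\le\lambda^2\chi$. Finally, $\theta$ lies in the row space of $H$, so $\theta_i^2\le\ell_i^H|\theta|^2\le\lambda^2/4$. *QED.*

## D. PROOF OF THEOREM 3

We use Appendix B with $S=\emptyset$, so that $D=0$ and $\psi(W)=W^2$. By (8), (22) and Jensen's inequality, $E_\pi\alpha\ge e^{-C(1+\Lambda)}$. Since $\Lambda\le r$, (19) gives $p\le e^{Cr}\pi$.

*A nearly independent marginal.* Let $\Gamma=I+AA^T$. By the Cauchy-Binet formula, some $r$ columns of $[A\ \ I]$ form a matrix $M$ with

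$$(\det M)^2\ge\det\Gamma\Big/\binom{2n+r}{r}.$$

Let $V$ be the set of indices $i$ for which neither of the two columns of $A$ belonging to $i$ occurs in $M$. Then $|V|\ge n-r$.

Let $X$ have independent standard exponential entries, and let $e\sim\mathcal N(0,I_r)$ be independent of $X$. Condition on $(X_i^\pm)_{i\in V}$. The $r$ variables that multiply the columns of $M$ have pdf's bounded by one. So the conditional pdf of $AX+e$, which is continuous, is at most $1/|\det M|$.

The marginal of $\pi$ on $(x_i^\pm)_{i\in V}$ is the exponential product pdf, times this conditional pdf evaluated at $A\mathbf 1$, times $(2\pi)^{r/2}/Z$. The lower bound on $Z$ in (4) now shows that the marginal of $p$ on $V$ satisfies

$$p_V\le e^{Cr\log(en/r)}\prod_{i\in V}\rho_i.$$

Marginalization and subadditivity of entropy give

$$\mathrm{KL}(g\,\|\,p)\ge\sum_{i\in V}\mathrm{KL}(g_i\,\|\,\rho_i)-Cr\log(en/r),\tag{25}$$

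where $g_i$ is the $i$th marginal of $g$.

*One coordinate.* After rescaling, $\rho_i(b)=\vartheta(1-\vartheta)e^{-(b_+-\vartheta b)}$ with $\vartheta=(\lambda+\theta_i)/2\lambda\in(0,1)$. Let $\phi$ and $\Phi$ be the standard normal pdf and distribution function, and define $a_0$ by $\Phi(a_0)=\vartheta$. Under $g_i=\mathcal N(av,v^2)$,

$$E(b_+-\vartheta b)=v\big(\phi(a)+a\Phi(a)-\vartheta a\big)\ge v\phi(a_0),$$

since the bracket is convex in $a$ with derivative $\Phi(a)-\vartheta$. Minimizing over $v>0$ gives

$$\mathrm{KL}(g_i\,\|\,\rho_i)\ge\frac12-\frac12\log(2\pi)+\log\frac{\phi(a_0)}{\vartheta(1-\vartheta)}.$$

Comparing the Gaussian measure of the square $[-|a_0|,|a_0|]^2$ with that of its inscribed disc gives $(2\vartheta-1)^2\ge1-e^{-a_0^2/2}$. Equivalently, $4\vartheta(1-\vartheta)\le e^{-a_0^2/2}$. So each summand in (25) is at least $\frac12-\log\frac\pi2$, and the theorem follows from $|V|\ge n-r$. *QED.*

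## E. REFERENCES

[1] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information", *IEEE Transactions on Information Theory*, vol. 52, 2006.

[2] D. Donoho, "Compressed sensing", *IEEE Transactions on Information Theory*, vol. 52, 2006.

[3] S. Ji, Y. Xue, and L. Carin, "Bayesian compressive sensing", *IEEE Transactions on Signal Processing*, vol. 56, 2008.

[4] A. Carmi, P. Gurfil, D. Kanevsky, and B. Ramabhadran, "ABCS: Approximate Bayesian compressed sensing", IBM Research Report RC24816, 2009.

[5] A. Carmi, P. Gurfil, and D. Kanevsky, "Methods for sparse signal recovery using Kalman filtering with embedded pseudo-measurement norms and quasi-norms", *IEEE Transactions on Signal Processing*, vol. 58, 2010.

[6] D. Kanevsky, A. Carmi, L. Horesh, P. Gurfil, B. Ramabhadran, and T. N. Sainath, "Kalman filtering for compressed sensing", International Conference on Information Fusion, 2010.

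[7] A. Katsevich and P. Rigollet, "On the approximation accuracy of Gaussian variational inference", arXiv:2301.02168.

[8] D. Lacker, S. Mukherjee, and L. C. Yeung, "Mean field approximations via log-concavity", arXiv:2206.01260.

[9] H. Lee and K. Zhang, "Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression", arXiv:2412.07999.

[10] J. Cui and Q. Qin, "Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods", arXiv:2512.20041.

[11] Y. Kook and S. S. Vempala, "Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start", arXiv:2609.15884.

[12] G. Papandreou and A. L. Yuille, "Gaussian sampling by local perturbations", *Advances in Neural Information Processing Systems*, 2010.

[13] J. M. Bardsley, A. Solonen, H. Haario, and M. Laine, "Randomize-then-optimize: A method for sampling from posterior distributions in nonlinear inverse problems", *SIAM Journal on Scientific Computing*, vol. 36, 2014.

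[14] Z. Wang, J. M. Bardsley, A. Solonen, T. Cui, and Y. M. Marzouk, "Bayesian inverse problems with $l_1$ priors: A randomize-then-optimize approach", *SIAM Journal on Scientific Computing*, vol. 39, 2017.

[15] D. S. Oliver, "Metropolized randomized maximum likelihood for improved sampling from multimodal distributions", *SIAM/ASA Journal on Uncertainty Quantification*, vol. 5, 2017.

[16] M. A. Newton and A. E. Raftery, "Approximate Bayesian inference with the weighted likelihood bootstrap", *Journal of the Royal Statistical Society, Series B*, vol. 56, 1994.

[17] B. H. Lindqvist and G. Taraldsen, "Monte Carlo conditioning on a sufficient statistic", *Biometrika*, vol. 92, 2005.

[18] A. Barvinok and J. A. Hartigan, "Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes", *Advances in Applied Mathematics*, vol. 45, 2010.

[19] K. Ball, "Volumes of sections of cubes and related problems", *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, Springer, 1989.

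[20] A. Barvinok and M. Rudelson, "A quick estimate for the volume of a polyhedron", *Israel Journal of Mathematics*, 2024.
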